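# The denoising price of exact projections: a sharp restricted Lipschitz threshold for plug-and-play priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Recovery guarantees for generalized projected gradient descent ask for a projection with a small restricted Lipschitz constant $\beta$. Plug-and-play priors, however, are trained to denoise. We ask whether one map can do both, for an arbitrary data distribution and noise level. The answer changes at a universal constant $\beta_0=1.739\ldots$, determined by the capacity of the Gaussian channel. For every $\beta>\beta_0$, some continuous exact projection with constant $\beta$ attains the minimum mean squared error up to a dimension-free factor, the variance of one coordinate, and an exponentially small term. For every $\beta<\beta_0$, there are distributions that can be denoised with exponentially small error, but on which every such projection leaves a fixed fraction of the noise energy. Orthogonal projections fail on the same distributions, whatever set one projects onto. For large $\beta$, the optimal factor is $1+\Theta(\beta^{-2})$.

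## 1 Introduction

Consider the estimation of $\hat x\in\mathbb R^N$ from measurements $y=A\hat x+e\in\mathbb R^m$. Given a map $P$ encoding the prior, a linear back-projection $L$ and a step size $\mu$, generalized projected gradient descent (GPGD) iterates

$$x_{n+1}=P(x_n)-\mu L(AP(x_n)-y).\tag{1}$$

Joundi, Traonmilin and Aujol [1] analyze (1) when $P$ is within a distance $\eta$ of a projection onto a set $\Sigma$ with restricted Lipschitz constant $\beta$. If $\mu LA$ has restricted isometry constant $\delta<1/\beta$, the error decays at rate $\delta\beta$ down to a floor that grows with $\eta$. Both $\beta$ and $\eta$ should therefore be small.

In plug-and-play methods, $P$ is learned by minimizing a denoising loss, which involves neither quantity. Penalties have been added to this loss to favor idempotent maps [1] or orthogonal projections [3]. This raises a question that precedes any choice of penalty or architecture:

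*How much denoising accuracy must be given up by an exact projection with restricted Lipschitz constant $\beta$?*

As in learning, the set $\Sigma$ is not prescribed and may be chosen to suit the data.

### 1.1 Contributions

In Section 3, we state our main result: the price is bounded for $\beta>\beta_0$ and unbounded for $\beta<\beta_0$. It is also unbounded for orthogonal projections, although these have $\beta\le2$.

In Section 4, we present the two ingredients of the construction. The first says that any denoiser, whenever it succeeds on a typical noisy input, already satisfies the restricted Lipschitz inequality there with a constant close to $\beta_0$. The second uses hyperbolic convexity to extend this partial information to a continuous projection on $\mathbb R^N$.

In Section 5, we find the order of the price as $\beta\to\infty$. All proofs are in the appendix.

### 1.2 Related work

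The restricted Lipschitz constant was introduced by Traonmilin, Aujol and Guennec [2]. They bound it by $2$ for orthogonal projections and by the golden ratio for hard thresholding, and they observe the property empirically for trained denoisers. They minimize $\beta$ for a given $\Sigma$, with no denoising objective. The penalties of [1] and [3] are assessed experimentally, the former building on idempotent generative networks [9].

The closest theoretical results compare a denoiser with the orthogonal projection onto the support of the data. Leong and Traonmilin [4] prove that the optimal denoiser converges to this projection as the noise vanishes, for uniform measures on convex sets and, away from ties, for low-rank Gaussian mixtures. Permenter and Yuan [5] make a related comparison under a manifold hypothesis. We treat all distributions at a fixed noise level, and show that orthogonal projections do not suffice in this generality.

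Gribonval [6] showed that the optimal denoiser is a penalized least squares estimator. Our lower bound shows that the penalty cannot in general be replaced by a constraint, even approximately. Least squares over a prescribed set was already known to be suboptimal in some cases [8], whereas our bound holds for all sets at once. Our question is similar in spirit to the perception-distortion trade-off [7], which prices a different constraint.

We borrow several classical tools. The change of measure in Lemma A.1 is the usual one for converse coding theorems. The lower bound uses Shannon's spherical codes [10] and concentration for their output distributions, in the spirit of [11]. Hyperbolic convex hulls and their nearest point retractions are well studied [12, 13], and the Euclidean estimate we need is proved below. The smoothing step is Michael's partition of unity argument [14].

## 2 Notations, definitions and previous results

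We write $\|\cdot\|$ for the Euclidean norm, $B(x,r)$ for a closed ball and $d(x,S)$ for the distance to a set, with $d(x,\emptyset)=\infty$.

**Definition 2.1 (Restricted Lipschitz constant).** A *projection* onto a nonempty set $\Sigma\subset\mathbb R^N$ is a Borel map $P:\mathbb R^N\to\Sigma$. We denote by $\beta_\Sigma(P)$ the least $\beta$ such that

$$\|P(z)-x\|\le\beta\|z-x\|\qquad\text{for all }z\in\mathbb R^N,\ x\in\Sigma.$$

The projection is *orthogonal* if $\|P(z)-z\|=d(z,\Sigma)$ for all $z$.

If $\beta_\Sigma(P)\le\beta<\infty$, then $P$ fixes $\Sigma$, so $P\circ P=P$. By the triangle inequality,

$$\|P(z)-x\|\le\beta\|z-x\|+(1+\beta)\,d(x,\Sigma)\qquad\text{for all }z,x\in\mathbb R^N.\tag{2}$$

Orthogonal projections satisfy $\beta_\Sigma(P)\le2$ [2].

**Definition 2.2 (Denoising loss).** A *prior* is a probability measure $\pi$ on $\mathbb R^N$ with finite second moment. Let $X\sim\pi$ and $Z\sim\mathcal N(0,\sigma^2I)$ be independent, and let $Y=X+Z$. For a Borel map $D$, set

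$$\mathcal L(D)=\mathbb E\|D(Y)-X\|^2.$$

The minimum $\mathcal L^\star$ is attained by the continuous map $D^\star(y)=\mathbb E[X\mid Y=y]$. The identity has loss $N\sigma^2$. We write $M$ for the support of $\pi$, and $\lambda(\pi)$ for the smallest eigenvalue of its covariance.

**Definition 2.3 (The threshold).** Let

$$f(t)=1+t^2-\frac{2t^2}{\sqrt{1+t^2}},\qquad \beta_0=\max_{t>0}\frac{t}{\sqrt{f(t)}}.$$

With $w=\sqrt{1+t^2}$, we have $f(t)/t^2=1+(w^2-1)^{-1}-2/w$. This is minimal at the unique root $w_0>1$ of $(w^2-1)^2=w^3$. Numerically,

$$w_0\approx1.9052,\qquad t_0:=\sqrt{w_0^2-1}\approx1.6216,\qquad\beta_0\approx1.7395.$$

In Section 4 and in all proofs, we rescale so that $N\sigma^2=1$. Then $\|Z\|$ concentrates exponentially around $1$. We use two known results in this normalization.

**Gaussian concentration** [15, Theorem 5.6]. If $F$ is $\ell$-Lipschitz and $a\ge0$, then $\Pr(F(Z)\le\mathbb EF(Z)-a)\le e^{-Na^2/(2\ell^2)}$.

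**Shannon's coding theorem** [10]. Let $t>0$ and $0<R<\frac12\log(1+t^2)$. There is $c>0$ such that, for large $N$, there exist a finite set $\mathcal C$ of at least $e^{RN}$ vectors of norm $t$ and a Borel partition $(U_x)_{x\in\mathcal C}$ of $\mathbb R^N$ with $\Pr(x+Z\notin U_x)\le e^{-cN}$ for every $x\in\mathcal C$. This form follows from the average error bound by discarding the worse half of the codewords.

## 3 A sharp threshold for denoising with exact projections

**Theorem 3.1.** The constants $C,c>0$ below depend only on $\beta$.

**(a)** *Let $\beta>\beta_0$. For every $N$, $\sigma>0$ and prior $\pi$, there is a continuous projection $P$ onto a closed set $\Sigma$ with $\beta_\Sigma(P)\le\beta$ and*

$$\mathcal L(P)\le C\big(\mathcal L^\star+\lambda(\pi)+\sigma^2e^{-cN}\big).$$

**(b)** *Let $\beta=2$. For every $N$, $\sigma>0$ and prior $\pi$, there is a projection $P$ onto a closed set $\Sigma\subset M$ with $\beta_\Sigma(P)\le2$ and*

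$$\mathcal L(P)\le C\big(\mathcal L^\star+\sigma^2e^{-cN}\big).$$

**(c)** *Let $\beta<\beta_0$. For every $\sigma>0$ and all large $N$, there is a finitely supported prior with $\mathcal L^\star\le\sigma^2e^{-cN}$ and $\lambda(\pi)\le2\sigma^2$ for which*

$$\mathcal L(P)\ge cN\sigma^2$$

*whenever $P$ is a projection onto any set $\Sigma$ and either $\beta_\Sigma(P)\le\beta$ or $P$ is orthogonal.*

**The additive term.** The construction in (a) gives up one direction of $\mathbb R^N$, at a cost of order $\lambda(\pi)$. We have $\lambda(\pi)\le1/4$ for images in $[0,1]^N$. We have $\lambda(\pi)=0$ for data lying in a hyperplane, such as zero-padded images or images with their mean removed.

**The projection error.** Suppose that a denoiser is written $D=P+R$ with $\sup\|R\|\le\eta$, as in [1]. Then $\mathcal L(P)^{1/2}\le\mathcal L(D)^{1/2}+\eta$. For the priors and projections in (c), it follows that

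$$\mathcal L(D)^{1/2}+\eta\ge\sigma\sqrt{cN}.$$

No training procedure can then make both errors small relative to the noise.

**Recovery.** The projections constructed in (a) and (b) can be used in GPGD under a restricted isometry condition on the data alone.

**Corollary 3.1.** *Let $P$ be the projection constructed for (a) or (b). Assume that $\|(I-\mu LA)(x-x')\|\le\delta\|x-x'\|$ for all $x,x'\in M$, and that $\delta\beta<1$. In case (a), assume also that $M$ lies in the hyperplane used in the construction, and that $I-\mu LA$ annihilates its normal. Then for every $\hat x\in M$, the iterates (1) satisfy*

$$\|x_n-\hat x\|\le(\delta\beta)^n\|x_0-\hat x\|+\frac{\mu\|Le\|+\delta(1+\beta)\,d(\hat x,\Sigma)}{1-\delta\beta}.$$

The extra assumption in case (a) amounts to including the known coordinate among the measurements. The model error is controlled by Theorem 3.1, since $\mathbb E\,d(X,\Sigma)^2\le\mathcal L(P)$. Case (a) allows any $\delta<1/\beta_0\approx0.5749$.

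## 4 From good denoisers to restricted Lipschitz projections

**Typical inputs.** For a Borel map $D$ and $\varepsilon>0$, consider the Borel set of signals that $D$ denoises well:

$$G_\varepsilon(D)=\{x:\Pr(\|D(x+Z)-x\|\le\varepsilon)\ge1/2\}.$$

A well-separated subset of $G_\varepsilon(D)$ is a code for the Gaussian channel, decoded by $D$. It therefore has at most about $(1+t^2)^{N/2}$ points within distance $t$ of a given point $x_0$. With so few points, each one makes an angle $\theta$ with the noise for which $\cos\theta$ is at most about $t/\sqrt{1+t^2}$. A point at distance $t$ from $x_0$ is then at distance at least about $\sqrt{f(t)}$ from $x_0+Z$. This explains Definition 2.3, and the next lemma makes it precise.

**Lemma 4.1.** *For $\beta>\beta_0$, there are $C,c>0$ and $\varepsilon_0\in(0,1/250]$ with the following property. Let $D$ be any Borel map on $\mathbb R^N$, let $0<\varepsilon\le\varepsilon_0$ and let $x_0\in\mathbb R^N$. With probability at least $1-Ce^{-cN}$, we have $\|Z\|\le1.01$ and*

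$$\|u-s\|\le\beta\|z-s\|,\qquad\|z-s\|\ge1/4\tag{3}$$

*simultaneously for all $u\in B(x_0,8\varepsilon)$, all $z\in B(x_0+Z,8\varepsilon)$ and all $s$ with $d(s,G_\varepsilon(D))\le8\varepsilon$.*

**Atypical inputs.** A projection must also handle all other inputs. For $\beta=2$, a nearest point will do. For $\beta<2$, the set itself may have to grow: no projection onto a two-point set has constant below $2$, as the midpoint shows. We need to enlarge the set without destroying (3).

Let $h(u)$ be the last coordinate of $u$, let $H=\{h=0\}$ and $\mathbb U=\{h\ge0\}$, and let $\bar u$ be the orthogonal projection of $u$ onto $H$. The lift

$$u\mapsto(\bar u,\|u\|^2)$$

is a homeomorphism from $\mathbb U$ onto the convex set $\{(a,b)\in H\times\mathbb R:b\ge\|a\|^2\}$. We call $K\subset\mathbb U$ *h-convex* if its lift is convex. This is geodesic convexity in the upper half-space model of hyperbolic space, boundary points included.

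The *h-barycenter* of finitely many points $u_i\in\mathbb U$ with probability weights $p_i$ is the point $u\in\mathbb U$ whose lift is the weighted average of their lifts. Expanding squares gives, for all $z\in\mathbb R^N$,

$$h(u)^2=\sum_ip_i\big(h(u_i)^2+\|\bar u_i-\bar u\|^2\big),\tag{4}$$

$$\|u-z\|^2=\sum_ip_i\|u_i-z\|^2-2h(z)\Big(h(u)-\sum_ip_ih(u_i)\Big).\tag{5}$$

The last bracket is nonnegative by (4). Thus, in lifted coordinates, $u\mapsto\|u-z\|^2$ is **convex if $z\in\mathbb U$ and affine if $z\in H$**. In particular, when $u,z\in H$, the inequalities (3) pass from a set of points $s\in\mathbb U$ to its closed h-convex hull. Such hulls also admit good projections.

**Lemma 4.2.** *Let $K\subset\mathbb U$ be nonempty, closed and h-convex. For every $z\in\mathbb R^N$, there is $u\in K$ such that $\|u-x\|\le\sqrt2\,\|z-x\|$ for all $x\in K$.*

Since $\sqrt2<\beta_0$, atypical inputs do not affect the threshold.

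**Continuity.** The same convexity lets us smooth a projection.

**Lemma 4.3.** *Let $K$ be as in Lemma 4.2 and let $0<b<\beta$. Let $Q:\mathbb R^N\to K$ satisfy $\beta_K(Q)\le b$, and let $r:\mathbb R^N\to(0,\infty)$. Neither map needs to be measurable. Then there is a continuous projection $P$ onto $K$ with $\beta_K(P)\le\beta$ and the following property: for all $y\in\mathbb R^N$ and $x\in H$, some $z$ satisfies*

$$\|y-z\|<r(z)\qquad\text{and}\qquad\|P(y)-x\|\le\|Q(z)-x\|.$$

## 5 Trade-offs for large restricted Lipschitz constants

Increasing $\beta$ weakens the recovery guarantee but lets a projection denoise better. The next theorem gives the order of this gain.

**Theorem 5.1.** *There are absolute constants $C,c>0$ such that, for every $\beta\ge2$, $N$, $\sigma>0$ and prior $\pi$, some projection onto a closed set $\Sigma$ has $\beta_\Sigma(P)\le\beta$ and*

$$\mathcal L(P)\le\Big(1+\frac C{\beta^2}\Big)\mathcal L^\star+C\sigma^2e^{-cN}.$$

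*Conversely, let $\varphi=(1+\sqrt5)/2$ and $\pi=\frac12\delta_0+\frac12\mathcal N(0,\varphi\sigma^2I)$. Then $\mathcal L^\star/(N\sigma^2)\to1/(2\varphi)$ as $N\to\infty$, while every projection with $\beta_\Sigma(P)\le\beta$ satisfies*

$$\mathcal L(P)\ge\Big(1+\frac{\varphi}{1+(1+\beta)^2}\Big)\frac{N\sigma^2}{2\varphi}.$$

In this example, a denoised Gaussian texture has the same law as a noisy blank image. A projection has to fix the first, while a good denoiser has to erase the second.

## 6 Conclusion

Exact projections can denoise within a constant factor of the optimum, up to the additive terms in Theorem 3.1, as soon as their restricted Lipschitz constant is allowed to exceed $\beta_0$. This fails below $\beta_0$, and it fails for orthogonal projections. In the worst case, the two training targets of [1] and [3] therefore have very different costs.

Our results concern existence. The constants $C$ are large, the sets $\Sigma$ depend on the noise level and need not be homogeneous, and we make no claim about efficient computation or learning. We leave open the case $\beta=\beta_0$, and whether $\lambda(\pi)$ can be removed for $\beta_0<\beta<2$.

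## A Proofs of the lemmas of Section 4

Recall that $Z\sim\mathcal N(0,I/N)$. The following estimate is used on both sides of the threshold.

**Lemma A.1.** *Let $\gamma>0$ and let $N$ be large in terms of $\gamma$. If $\|x\|\le t\le3$, $w=\sqrt{1+t^2}$ and the Borel set $U$ satisfies $\Pr(x+Z\in U)\ge1/2$, then*

$$\Pr\big(wZ\in U\cap B(x,1+\gamma)\big)\ge\tfrac14e^{-\gamma N}w^{-N}.$$

*Proof.* Let $p$ and $q$ be the densities of $x+Z$ and $wZ$. Then

$$\frac1N\log\frac{p(x+Z)}{q(x+Z)}=\log w-\frac{\|Z\|^2}2+\frac{\|x+Z\|^2}{2w^2}.$$

We have $\|Z\|\to1$ and $\langle x,Z\rangle\to0$ in probability, uniformly for $\|x\|\le3$. Hence, for large $N$, the set $T=\{y\in B(x,1+\gamma):p(y)\le e^{\gamma N}w^Nq(y)\}$ has $p$-measure at least $3/4$. So $U\cap T$ has $p$-measure at least $1/4$, and its $q$-measure is at least $\frac14e^{-\gamma N}w^{-N}$. ∎

**Proof of Lemma 4.1.** By translation, assume $x_0=0$. By enlarging $C$, assume that $N$ is large. Fix $b$ with $\beta_0<b<\min(\beta,1.9)$, and define

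$$f_\gamma(t)=(1-\gamma)^2+t^2-2(1+\gamma)\,t\sqrt{1-\frac{e^{-4\gamma}}{1+(t+\gamma)^2}}.$$

On $[0,3]$, we have $f(t)>t^2/b^2$, and $f_\gamma\to f$ uniformly as $\gamma\to0$. We can thus fix $\gamma\in(0,0.01]$, with $3/\gamma$ an integer, such that $f_\gamma(t)\ge t^2/b^2$ on $[0,3]$.

*Counting.* Let $\Gamma$ be a maximal subset of $G_\varepsilon(D)$ with pairwise distances greater than $2\varepsilon$. The sets $D^{-1}(B(x,\varepsilon))$, $x\in\Gamma$, are disjoint. Lemma A.1 applies to them and gives

$$|\Gamma\cap B(0,t)|\le4e^{\gamma N}(1+t^2)^{N/2}\qquad(t\le3).$$

*Angles.* For $\theta\le\pi/2$, the probability that $Z$ makes an angle at most $\theta$ with a fixed direction is

$$\frac{\int_0^\theta\sin^{N-2}\alpha\,d\alpha}{\int_0^\pi\sin^{N-2}\alpha\,d\alpha}\le\sin^{N-1}\theta.$$

To see this, substitute $\sin\alpha=\sin\theta\sin\psi$ in the numerator and use $\cos\psi\le\cos\alpha$.

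For $t\in\{\gamma,2\gamma,\ldots,3\}$, define the acute angle $\theta_t$ by $\sin\theta_t=e^{-2\gamma}/\sqrt{1+t^2}$. By a union bound, the following event has probability at least $1-Ce^{-cN}$: we have $|\|Z\|-1|\le\gamma$, and for each such $t$, every nonzero point of $\Gamma\cap B(0,t)$ makes an angle greater than $\theta_t$ with $Z$.

On this event, let $x\in\Gamma$. If $\|x\|\le3$, rounding $\|x\|$ up to the grid gives $\|Z-x\|^2\ge f_\gamma(\|x\|)$. If $\|x\|>3$, then $\|Z-x\|\ge\|x\|-1.01\ge0.66\|x\|$. In both cases,

$$\|x\|\le b\|Z-x\|,\qquad\text{and hence}\qquad\|Z-x\|\ge\frac{\|Z\|}{1+b}\ge0.34.$$

*Perturbation.* Given $u,z,s$ as in the statement, maximality provides $x\in\Gamma$ with $\|s-x\|\le11\varepsilon$. Then $\|z-s\|\ge\|Z-x\|-19\varepsilon\ge1/4$, and

$$\|u-s\|\le\|x\|+19\varepsilon\le b\|z-s\|+57\varepsilon\le(b+228\varepsilon)\|z-s\|.$$

It suffices to take $\varepsilon_0=\min\{1/250,(\beta-b)/228\}$. ∎

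**Proof of Lemma 4.2.** If $K\subset H$, then $K$ is a single point by (4), and the claim is trivial. Assume $K\not\subset H$.

Suppose first that $h(z)>0$. The sublevel sets of $y\mapsto\|y-z\|^2/h(y)$ are compact balls contained in $\{h>0\}$. This function therefore attains its minimum $k$ over $K\cap\{h>0\}$ at some point $u$. Put $a=h(u)$. The function

$$\Phi(y)=\|y-z\|^2-kh(y)$$

is nonnegative on $K$ and vanishes at $u$.

Fix $x\in K$. Let $u_s\in K$ be the h-barycenter of $u$ and $x$ with weights $1-s$ and $s$, and let $g(s)=h(u_s)-(1-s)a-sh(x)$. By (4),

$$h(u_s)^2=(1-s)a^2+sh(x)^2+s(1-s)\|\bar x-\bar u\|^2.$$

Thus $g(0)=0$ and $g'(0)=\|x-u\|^2/(2a)$. By (5),

$$0\le\Phi(u_s)=s\Phi(x)-(2h(z)+k)\,g(s).$$

Moreover, $2h(z)+k\ge2h(z)+(a-h(z))^2/a\ge a$. Dividing by $s$ and letting $s\to0$ gives

$$\|x-z\|^2\ge\Phi(x)\ge\tfrac12\|x-u\|^2.$$

If $h(z)\le0$, apply this to points of positive height converging to $\bar z$. The resulting points of $K$ form a bounded sequence. Any limit point $u$ satisfies $\|u-x\|\le\sqrt2\|\bar z-x\|\le\sqrt2\|z-x\|$ for all $x\in K$. ∎

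**Proof of Lemma 4.3.** For $z\notin K$, let $O_z$ be the open ball with center $z$ and radius $\min\{r(z),(1-b/\beta)d(z,K)\}$. If $y\in O_z$ and $x\in K$, then $\|y-x\|\ge(b/\beta)\|z-x\|$, so

$$\|Q(z)-x\|\le\beta\|y-x\|.\tag{6}$$

Take a locally finite continuous partition of unity $(\chi_i)$ on $\mathbb R^N\setminus K$, with each $\chi_i$ supported in some $O_{z_i}$. For $y\notin K$, let $P(y)\in K$ be the h-barycenter of the points $Q(z_i)$ with weights $\chi_i(y)$. For $y\in K$, let $P(y)=y$.

By (5), for $y\notin K$ and $x\in\mathbb U$,

$$\|P(y)-x\|\le\max_{i:\chi_i(y)>0}\|Q(z_i)-x\|.$$

Together with (6), this gives $\beta_K(P)\le\beta$. It also gives the last assertion for $y\notin K$. For $y\in K$, take $z=y$. Finally, $P$ is continuous off $K$ by construction, and at points of $K$ by the restricted Lipschitz inequality. ∎

## B Proof of Theorem 3.1

A term $Ce^{-cN}$ in our normalization becomes $CN\sigma^2e^{-cN}$ after rescaling, and the factor $N$ is absorbed by changing the constants.

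We record two estimates. First, $\mathbb Ee^{N\|Z\|^2/4}=2^{N/2}$. By Jensen's inequality, the same upper bound holds with $Z$ replaced by $Y-D^\star(Y)=\mathbb E[Z\mid Y]$. For either of these vectors $W$ and any event $\mathcal F$, Markov's inequality and integration of the tail give

$$\Pr(\|W\|>2)\le e^{-N/2},\qquad\mathbb E[\|W\|^2\mathbf 1_{\mathcal F}]\le4\Pr(\mathcal F)+4e^{-N/2}.\tag{7}$$

Second, let $G=G_\varepsilon(D^\star)$. Given $X=x\notin G$, the error of $D^\star$ exceeds $\varepsilon$ with probability greater than $1/2$. Hence

$$\Pr\big(X\notin G\ \text{ or }\ \|D^\star(Y)-X\|>\varepsilon\big)\le3\mathcal L^\star/\varepsilon^2.\tag{8}$$

We apply Lemma 4.1 conditionally on $X$, with $D=D^\star$ and $x_0=X$, and write $\Omega$ for the event that its conclusion holds. This event is measurable, being an intersection of closed conditions on $(X,Z)$.

### Part (a)

Assume without loss of generality that $\beta\le2$. Fix $\beta_0<\beta_1<\beta_2<\beta$. Take $\varepsilon$ admissible in Lemma 4.1 for $\beta_1$, and small enough that $\beta_1\le(1-12\varepsilon)\beta_2$. After a rigid motion, $\mathbb E\,h(X)^2=\lambda:=\lambda(\pi)$.

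**The set.** Define subsets of $H$ by

$$S_1=\{\bar x:x\in M\cap G,\ |h(x)|\le\varepsilon\},\qquad S_2=\{\bar x:x\in M,\ d(\bar x,S_1)\ge4\}.$$

Let $S$ be the closure of $S_1\cup S_2$, which is nonempty. Let $\Sigma$ be the smallest closed h-convex set containing $S$. By construction,

$$d(x,\Sigma)\le4+|h(x)|\qquad(x\in M).\tag{9}$$

**The projection.** Let $v(z)$ be a point of $S$ nearest to $D^\star(z)$. Set $Q(z)=v(z)$ if

$$\|v(z)-x\|\le\beta_2\|z-x\|\qquad\text{for all }x\in\Sigma.\tag{10}$$

Otherwise, let $Q(z)$ be a point given by Lemma 4.2 with $K=\Sigma$. Then $\beta_\Sigma(Q)\le\beta_2$.

Put $\tau=\min(\varepsilon,e^{-N})$. By continuity, choose $r(z)\in(0,\tau]$ such that $\|D^\star(y)-D^\star(z)\|\le\tau$ whenever $\|y-z\|<r(z)$. Lemma 4.3 gives a continuous projection $P$ onto $\Sigma$ with $\beta_\Sigma(P)\le\beta$.

**The good event.** Let $\mathcal E$ be the intersection of $\Omega$ with the events

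$$X\in M\cap G,\qquad\|D^\star(Y)-X\|\le\varepsilon,\qquad|h(X)|\le\varepsilon,\qquad|h(Z)|\le\varepsilon.$$

By (8), Markov's inequality and the Gaussian tail bound,

$$\Pr(\mathcal E^c)\le(3\mathcal L^\star+\lambda)/\varepsilon^2+Ce^{-cN}.\tag{11}$$

Fix an outcome in $\mathcal E$, so that $\bar X\in S_1$. Lemma 4.3 provides $z$ with

$$\|Y-z\|<r(z),\qquad\|P(Y)-\bar X\|\le\|Q(z)-\bar X\|.$$

Write $v=v(z)$. Since $\bar X\in S$,

$$\|v-\bar X\|\le2\|D^\star(z)-\bar X\|\le2\big(\tau+\|D^\star(Y)-X\|+|h(X)|\big)\le6\varepsilon.\tag{12}$$

We also have $\|v-X\|\le7\varepsilon$, $|h(z)|\le3\varepsilon$ and $\|\bar z-Y\|\le4\varepsilon$. We claim that every $s\in\Sigma$ satisfies

$$\|v-s\|\le\beta_1\|\bar z-s\|,\qquad\|\bar z-s\|\ge1/4.\tag{13}$$

- For $s\in S_1$, we have $d(s,G)\le\varepsilon$, so (13) follows from Lemma 4.1.
- For $s\in S_2$, put $a=\|s-\bar X\|\ge4$. Then $\|v-s\|\le a+0.03$ and $\|\bar z-s\|\ge a-\|z-X\|\ge a-1.02$. The ratio is at most $4.03/2.98<\beta_1$, so (13) holds.
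- Since $v,\bar z\in H$, the squared inequalities (13) are affine in the lift of $s$. They define a closed h-convex subset of $\mathbb U$, which contains $S_1\cup S_2$ and hence $\Sigma$.

For $s\in\Sigma$, we now have

$$\|z-s\|\ge\|\bar z-s\|-3\varepsilon\ge(1-12\varepsilon)\|\bar z-s\|.$$

Thus (10) holds and $Q(z)=v$. By (12), on $\mathcal E$,

$$\|P(Y)-X\|\le2\tau+2\|D^\star(Y)-X\|+3|h(X)|.$$

**The remaining event.** By (2) and (9), almost surely,

$$\|P(Y)-X\|\le2\|Z\|+12+3|h(X)|.$$

Square these two bounds and integrate them over $\mathcal E$ and $\mathcal E^c$ respectively. With (7) and (11), this gives $\mathcal L(P)\le C(\mathcal L^\star+\lambda+e^{-cN})$. ∎

### Part (b)

Take $\varepsilon$ admissible in Lemma 4.1 for $\beta=2$. Let $S_1=M\cap G$ and $S_2=\{x\in M:d(x,S_1)\ge4\}$, and let $\Sigma\subset M$ be the closure of their union.

Let $v(z)$ be a point of $\Sigma$ nearest to $D^\star(z)$. Set $P(z)=v(z)$ if (10) holds with constant $2$. Otherwise, let $P(z)$ be a point of $\Sigma$ nearest to $z$. Then $\beta_\Sigma(P)\le2$. If ties are broken lexicographically, $P$ is Borel, because (10) can be tested on a countable dense subset of $\Sigma$.

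Suppose that $\Omega$ holds, $X\in S_1$ and $\|D^\star(Y)-X\|\le\varepsilon$. Then

$$\|v(Y)-X\|\le2\|D^\star(Y)-X\|\le2\varepsilon.$$

The test at $z=Y$ succeeds on $S_1$ by Lemma 4.1. It succeeds on $S_2$ by the same distance estimate as in part (a), and so on all of $\Sigma$. Hence $P(Y)=v(Y)$.

The complementary event has probability at most $3\mathcal L^\star/\varepsilon^2+Ce^{-cN}$. On it, (2) gives $\|P(Y)-X\|\le2\|Z\|+12$. We conclude with (7). ∎

### Part (c)

Write $t=t_0$ and $w=w_0$. Let $\gamma>0$ be small, to be fixed in terms of $\beta$.

**The prior.** Take a code $\mathcal C$ and a partition $(U_x)$ from Shannon's theorem with $R=\log w-\gamma$. Let

$$\pi=\tfrac12\delta_0+\tfrac12\operatorname{Unif}(\mathcal C).$$

Then $\lambda(\pi)\le\mathbb E\|X\|^2/N=t^2/(2N)\le2\sigma^2$.

Consider the estimator that returns $0$ when $\|Y\|\le1.5$, and otherwise returns the codeword $x$ with $Y\in U_x$. The norm of $Y$ concentrates around $1$ when $X=0$, and around $w>1.9$ otherwise. This estimator is therefore wrong with exponentially small probability, and its error is always at most $2t$. Hence $\mathcal L^\star$ is exponentially small.

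**A good projection stays close to many codewords.** Let $P$ be a projection onto a set $\Sigma$ with $\mathcal L(P)\le\gamma^2/4$. Then

$$\mathbb E\|P(Z)\|^2\le\gamma^2/2,\qquad\frac1{|\mathcal C|}\sum_{x\in\mathcal C}d(x,\Sigma)^2\le\gamma^2/2.$$

So $\Pr(\|P(Z)\|\le\gamma)\ge1/2$, and $\mathcal C'=\{x\in\mathcal C:d(x,\Sigma)<\gamma\}$ contains at least half of $\mathcal C$.

**These codewords come close to pure noise.** Let $V$ be the union of the disjoint sets $U_x\cap B(x,1+\gamma)$, $x\in\mathcal C'$. By Lemma A.1,

$$\Pr(wZ\in V)\ge\tfrac12e^{-\gamma N}w^N\cdot\tfrac14e^{-\gamma N}w^{-N}=\tfrac18e^{-2\gamma N}.$$

The function $F(z)=d(wz,V)$ is $w$-Lipschitz. Gaussian concentration gives

$$\tfrac18e^{-2\gamma N}\le\Pr(F(Z)=0)\le\exp\Big(-\frac{N(\mathbb EF(Z))^2}{2w^2}\Big).$$

As $w<2$, we get $\mathbb EF(Z)\le4\sqrt\gamma$ for large $N$, uniformly in $P$. Hence $\Pr(F(Z)<16\sqrt\gamma)\ge3/4$.

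For large $N$, we also have $\Pr(|\|Z\|-1|\le\gamma)>3/4$. The three events intersect, so there exist $z\in\mathbb R^N$ and $x\in\mathcal C'$ with

$$\|P(z)\|\le\gamma,\qquad|\|z\|-1|\le\gamma,\qquad\|wz-x\|\le1+\gamma+16\sqrt\gamma.$$

Use the identity

$$w\|z-x\|^2=\|wz-x\|^2+(w-1)\|x\|^2-w(w-1)\|z\|^2.$$

Since $\|x\|=t$ and $w^2=1+t^2$, it yields

$$\|z-x\|^2\le f(t)+O(\sqrt\gamma)=t^2/\beta_0^2+O(\sqrt\gamma),$$

with absolute implied constants.

**Conclusion.** Choose $s\in\Sigma$ with $\|s-x\|<\gamma$. Then

$$\|z-s\|\le t/\beta_0+O(\sqrt\gamma),\qquad\|P(z)-s\|\ge t-2\gamma,\qquad\|P(z)-z\|\ge1-2\gamma.$$

For $\gamma$ small in terms of $\beta<\beta_0$, the first two inequalities force $\beta_\Sigma(P)>\beta$. Since $t/\beta_0<0.94$, the first and third show that $P$ is not orthogonal. Every projection covered by (c) therefore has $\mathcal L(P)>\gamma^2/4$. ∎

## C Proof of Corollary 3.1

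Let $E=I-\mu LA$ and $\hat x\in M$. We claim that

$$\|E(u-\hat x)\|^2\le\delta^2\|u-\hat x\|^2\qquad\text{for all }u\in\Sigma.$$

In case (b), this holds because $\Sigma\subset M$. In case (a), $M\subset H$, so the inequality holds on $S\subset M$. Its left side equals $\|E(\bar u-\hat x)\|^2$, which is convex in the lift of $u$. Its right side is affine in that lift. The inequality therefore extends to $\Sigma$.

Now $x_{n+1}-\hat x=E(P(x_n)-\hat x)+\mu Le$. By (2),

$$\|x_{n+1}-\hat x\|\le\delta\beta\|x_n-\hat x\|+\delta(1+\beta)d(\hat x,\Sigma)+\mu\|Le\|.$$

Summing the geometric series, as in [1], concludes the proof. ∎

## D Proof of Theorem 5.1

**Upper bound.** For $2\le\beta\le13$, use Theorem 3.1(b). Otherwise, let $r=12/(\beta-1)<1$. Take $\varepsilon$, $G$ and $\Omega$ as in the proof of that part.

Let $\Lambda$ be the preimage in $\mathbb R^N$ of a maximal $r$-separated subset of the torus $\mathbb R^N/(2\mathbb Z)^N$. Every point of $\mathbb R^N$ is within $r$ of $\Lambda$. The open balls of radius $r/2$ centered on $\Lambda$ are disjoint, so those of radius $r/4$ cover a fraction at most $2^{-N}$ of the torus. Averaging over translations, we may translate $\Lambda$ so that

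$$\Pr(d(Y,\Lambda)\le r/4)\le2^{-N}.$$

Let $\Sigma=\Lambda\cup\{x:d(x,G)\le\varepsilon\}$. Define $v$ and $P$ as in the proof of Theorem 3.1(b), with the constant $\beta$ in the test. Then $\beta_\Sigma(P)\le\beta$, and in both branches of the definition,

$$\|P(Y)-D^\star(Y)\|\le1+\|Y-D^\star(Y)\|.$$

Let $\mathcal F$ be the event that $\Omega$ holds, $d(Y,\Lambda)>r/4$ and $\|Y-D^\star(Y)\|\le2$. Its complement has probability at most $Ce^{-cN}$.

On $\mathcal F$, we have $d(Y,\Sigma)\ge r/4$ by (3), and $\|v(Y)-Y\|\le3$. For $x\in\Sigma$, this gives

$$\|v(Y)-x\|\le3+\|Y-x\|\le(1+12/r)\|Y-x\|=\beta\|Y-x\|.$$

So on $\mathcal F$, we have $P(Y)=v(Y)$ and $\|P(Y)-D^\star(Y)\|\le r$. This distance vanishes unless the event in (8) occurs. By orthogonality of the conditional expectation, together with (7) and (8),

$$\mathcal L(P)-\mathcal L^\star=\mathbb E\|P(Y)-D^\star(Y)\|^2\le\frac{3r^2}{\varepsilon^2}\mathcal L^\star+Ce^{-cN}.$$

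**Lower bound.** Recall that $1+\varphi=\varphi^2$. Under the Gaussian component of $\pi$, the observation has the law of $\varphi Z$, the conditional mean of $X$ is $Y/\varphi$, and the conditional mean squared error is $1/\varphi$. Every Borel map $P$ thus satisfies

$$\mathcal L(P)=\frac1{2\varphi}+\frac12\,\mathbb E\big[\|P(Z)\|^2+\|P(\varphi Z)-Z\|^2\big].\tag{14}$$

For the map $y\mapsto\mathbf 1_{\{\|y\|>1.3\}}\,y/\varphi$, the expectation tends to zero. Hence $\mathcal L^\star\to1/(2\varphi)$.

Now suppose that $\beta_\Sigma(P)\le\beta$. Since $P(\varphi Z)\in\Sigma$, we have $\|P(Z)-P(\varphi Z)\|\le\beta\|Z-P(\varphi Z)\|$, and so

$$\|Z\|\le\|P(Z)\|+(1+\beta)\|P(\varphi Z)-Z\|.$$

By the Cauchy–Schwarz inequality, the bracket in (14) is at least $\|Z\|^2/(1+(1+\beta)^2)$. Taking expectations proves the claim. ∎
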